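# DISCRETE LQR METHODS OF ARBITRARY ORDER, UNIFORMLY IN THE STIFFNESS, FOR TIME-INVARIANT PARABOLIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the discrete linear quadratic regulator (DLQR) method based on Runge–Kutta (RK) discretization with positive weights is analyzed for time-invariant problems of parabolic type, including problems with boundary control. All constants are independent of the dimension and of the stiffness. For a symplectic RK method of order $r$, a graded mesh and a compatible terminal weight (zero, for example), we prove that the Riccati matrices have error $O(N^{-r})$ in operator norm at every node, where $N$ is the number of steps. The node controls have the same order when the input matrix is bounded. Gauss methods thus give positive and monotone Riccati integrators of arbitrarily high uniform order. In contrast, on any mesh, the Riccati matrices of explicit methods, L-stable methods and non-symplectic collocation methods have uniform order at most one. For an arbitrary bounded terminal weight, one smoothing step and $O(\log^2(1/\varepsilon))$ Gauss stages give accuracy $\varepsilon$ at all nodes outside a terminal layer of width $\varepsilon$, and this stage count is optimal. Time invariance cannot be dropped: with time-dependent state weights, no RK method with positive weights exceeds uniform order two.

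## 1. Introduction

A linear quadratic optimal control problem can be solved by integrating its Riccati equation, or by discretizing the problem and applying dynamic programming. Xie and Gang [19] developed the second approach for high-order RK methods under the name DLQR. They observed that the internal-stage controls lose accuracy, and they recovered the full order by evaluating a feedback law at the nodes. This recovery rests on the theorem of Hager [6], whose constants depend on the norm of the system matrix. For a discretized partial differential equation, that norm is unbounded under spatial refinement. This paper therefore has two tasks:

**Task (1)**: For which RK methods does the DLQR feedback law keep its order uniformly in the stiffness?

**Task (2)**: How many internal stages are needed to reach a given accuracy uniformly in the stiffness?

Nonstiff order conditions for optimal control are studied in [2, 5, 6]. They do not answer these questions. Lang and Schmitt [10] observed severe order reduction, also for a Gauss method, in boundary control of the heat equation.

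There is a second difficulty on the side of the Riccati equation. Dieci and Eirola [3, 4] showed that standard methods applied directly to it cannot preserve positivity beyond order one. They also showed that symplectic RK methods with positive weights, applied to the Hamiltonian system, preserve positivity and monotonicity. The stiffness-independent convergence rates that we know of concern splitting methods. They reach order one in [8, 14] and order two in [9]. Splittings of higher order were proposed in [17], but they do not guarantee positivity.

We prove a uniform estimate of every order for time-invariant parabolic problems with a compatible terminal weight (Theorem 3.2). No stabilizability or detectability is needed, and the input and output matrices need not be uniformly bounded. For collocation methods with positive weights, among others, we show that uniform order greater than one is possible exactly when the method is symplectic (Theorem 4.1). In particular, the Radau methods fail this test. Theorems 5.1 and 5.2 answer Task (2) up to a constant factor.

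For symplectic methods DLQR coincides with the scheme of [3], so the contribution here is the error analysis and the barriers. The analysis uses the fact that symplectic DLQR steps commute with one another and with the exact Riccati flow. Small steps taken near the final time can therefore also resolve the initial layer of a trajectory that starts at any other node.

Several ingredients are borrowed. Independence of the order of the steps is familiar from ADI iterations for algebraic Riccati equations [1]. Resolvent estimates for Hamiltonians appear in [11]. Smoothing of rough data follows Rannacher [15], and geometric time meshes follow Schötzau and Schwab [16].

### 1.1. Overview and notations

Section 2 defines the problem class and states the commutation property. Section 3 proves the error estimates, and Section 4 the order barriers. Section 5 gives the algorithm for general terminal weights and determines its stage count. The preparatory results are proved in the appendices.

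We write $\|\cdot\|$ for the Euclidean norm and its operator norm. An $s$-stage RK method has matrix $\mathcal A=(a_{ij})$, abscissae $c_i=\sum_j a_{ij}$, and weights $b_i>0$ with $\sum_i b_i=1$. On $\mathbb C^s$ we use the inner product with weights $b_i$, with norm $\|\cdot\|_b$, and $\mathcal A^*$ is the adjoint for this product. With $\mathbf 1=(1,\dots,1)^T$, put
$$X(z)=(I-z\mathcal A)^{-1}\mathbf 1,\qquad R(z)=1+zb^TX(z),\qquad S=(b_ia_{ij}+b_ja_{ji}-b_ib_j)_{ij}.$$
The method is *symplectic* if $S=0$, that is, if $\mathcal A+\mathcal A^*=\mathbf 1b^T$. By *order* $r\ge1$ we mean only that $R(z)-e^z=O(z^{r+1})$. The Gauss methods are symplectic with $r=2s$ [7].

## 2. The DLQR method and the commutation of symplectic steps

Consider the following problem, in which $M$ is symmetric and $M\ge0$. A positive definite control weight can be absorbed into $B$.

**Problem 2.1**
$$\min_u\ \frac12\int_0^{t_f}\big(\|Cx\|^2+\|u\|^2\big)\,dt+\frac12x(t_f)^TMx(t_f)$$
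subject to $\dot x=Ax+Bu$, $x(0)=a\in\mathbb R^n$.

The value function is $\frac12x^TP(t)x$, where
$$-\dot P=A^TP+PA+C^TC-PBB^TP,\qquad P(t_f)=M .$$
We write $\mathcal E_\sigma(M)=P(t_f-\sigma)$. The optimal costate and control are $p^*=Px^*$ and $u^*=-B^Tp^*$. The pair $w=(x^*,p^*)$ solves the canonical equation
$$\dot w=Hw,\qquad H=\begin{bmatrix}A&-BB^T\\-C^TC&-A^T\end{bmatrix}.\tag{2.1}$$

On a mesh $0=t_0<\dots<t_N=t_f$ with steps $h_k=t_{k+1}-t_k$, RK discretization gives:

**Problem 2.2**
$$\min_{u_{ki}}\ \frac12\sum_{k=0}^{N-1}h_k\sum_{i=1}^sb_i\big(\|Cx_{ki}\|^2+\|u_{ki}\|^2\big)+\frac12x_N^TMx_N$$
subject to $x_0=a$ and
$$x_{k+1}=x_k+h_k\sum_ib_i(Ax_{ki}+Bu_{ki}),\qquad x_{ki}=x_k+h_k\sum_ja_{ij}(Ax_{kj}+Bu_{kj}).$$

The discrete value function is $\frac12x^TM_kx$, with $M_N=M$ and $M_k=\mathcal F_{h_k}(M_{k+1})$. Here $\frac12x^T\mathcal F_h(M)x$ is the optimal value of the one-step problem starting from $x$. It follows that $\mathcal F_h(M)\ge0$ and that $\mathcal F_h$ is monotone. The node costates and node controls of [19] are
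$$p_k=M_kx_k,\qquad u_k=-B^Tp_k .$$

**Definition 2.3.** Let $K\ge1$ and $0<\mu\le1$, and put $\|x\|_A^2=K\|x\|^2-\operatorname{Re}(\bar x^TAx)$. Problem 2.1 is *parabolic with constants* $(K,\mu)$ if $\|M\|\le K$ and, for all $x\in\mathbb C^n$,
$$\|x\|^2\le\|x\|_A^2,\qquad|\operatorname{Im}(\bar x^TAx)|\le K\|x\|_A^2,\qquad\|B^Tx\|+\|Cx\|\le K\|x\|_A^{1-\mu}\|x\|^\mu.\tag{2.2}$$

These conditions put no bound on $n$ or $\|A\|$, and they remain true when $K$ is increased.

**Example 2.4.** (i) Take conforming Galerkin discretizations of a uniformly parabolic second-order equation with bounded coefficients on a Lipschitz domain, in $L^2$-orthonormal bases. For large $K$, the norm $\|\cdot\|_A$ is equivalent to the $H^1$ norm. Distributed control and observation give $\mu=1$. Neumann control and boundary observation give $\mu=1/2$, by the multiplicative trace inequality. The constants do not depend on the Galerkin space.

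(ii) Let $A=A^T\le0$, $\Lambda=I-A$ and $M=0$. Suppose that $\|C\|$ and $\|\Lambda^{-\alpha}B\|$ are uniformly bounded for some $0\le\alpha<1$. For spectral discretizations of the heat equation on a smooth domain, any $\alpha>3/4$ is allowed for Dirichlet control, and any $\alpha>1/4$ for Neumann control [12]. By interpolation, the problem in the variable $\Lambda^{-\alpha/2}x$ is parabolic with $\mu=1-\alpha$. If $\alpha<1/2$, the variable $\Lambda^{-\alpha}x$ gives $\mu=1-2\alpha$ and a uniformly bounded input matrix. Since $\Lambda\ge I$, the error bounds below in the new variables imply those in the old ones.

From now on Problem 2.1 is parabolic with constants $(K,\mu)$. Put
$$\theta=\arctan 2K,\quad \Sigma=\{z:|\arg(-z)|\le\theta\},\quad H_0=\operatorname{diag}(A,-A^T),\quad J_\tau=(I-\tau A)^{-1}.$$
By (2.2), $\|J_\tau\|\le2$ for $0<\tau\le1/(2K)$. The next two lemmas are proved in Appendix A.

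**Lemma 2.5.** *There are $\rho_0\ge1$ and $c$, depending only on $K,\mu,t_f$, with the following properties. If $|z|\ge\rho_0$ and $z\notin\operatorname{int}\Sigma$, then*
$$\|(z-A)^{-1}\|\le c|z|^{-1},\qquad\|(z-A)^{-1}B\|\le c|z|^{-(1+\mu)/2}.\tag{2.3}$$
*If also $-z\notin\operatorname{int}\Sigma$, then $z-H$ is invertible and*
$$\|(z-H)^{-1}-(z-H_0)^{-1}\|\le c|z|^{-1-\mu}.\tag{2.4}$$
*For $0<t\le t_f$ and $0<\tau\le1/(2K)$,*
$$\|e^{tA}\|\le c,\qquad\|(J_\tau-I)e^{tA}\|\le\frac{c\tau}t,\qquad\int_0^{t_f}\|(J_\tau-I)e^{tA}B\|^2dt\le c\tau^\mu.\tag{2.5}$$
*The bounds (2.5) also hold with $(A^T,C^T)$ in place of $(A,B)$.*

**Lemma 2.6.** *A symplectic method of order $r$ satisfies $|R|\le1$ on $\Sigma$, and there is $\kappa\ge1$ such that $\|\mathcal A\|_b\le\kappa$ and*
$$|R(z)-e^z|\le\frac{(\kappa|z|)^{r+1}}{r!}\qquad\text{if } z\in\Sigma\ \text{ or }\ |z|\le\frac1{2\kappa}.\tag{2.6}$$
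*One $\kappa$, depending only on $K$, serves for all Gauss methods.*

In the rest of this section and in Section 3 the method is symplectic. The letters $c$ and $h_0$ denote positive constants that depend only on $K,\mu,\kappa$ and an upper bound for $t_f$. We always take $h_0\le\min\{1/(2K),1/(\kappa\rho_0)\}$.

To compare Problems 2.1 and 2.2 we need problems that lie between them. A *chain* is a finite concatenation of pieces, of total length at most $t_f$. Each piece is either an interval with the exact dynamics and cost, or an RK step of length at most $h_0$. We use the following conventions.

- On an RK step, $\int$ means the sum over the stages with weights $hb_i$.
- The subscripts "in" and "out" mark the two ends of the chain.
- The *map* $\mathcal F$ of the chain is the composition of the maps $\mathcal E_\sigma$ and $\mathcal F_h$ of its pieces.
- A *canonical solution* solves (2.1) on exact pieces and the RK equations for (2.1) on RK steps, with $u=-B^Tp$.

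If the exact pieces have total length $\sigma$ and the RK steps have lengths $h_j$, put
$$D(z)=e^{-\sigma z/2}\prod_j\det(I-h_jz\mathcal A).$$
The following proposition is proved in Appendix B. Part (i) is the linear quadratic case of the equivalence of direct and indirect approaches in [6, 19].

**Proposition 2.7.** *For every chain the following statements hold.*

*(i) The state equations are uniquely solvable. For each $M\ge0$ and $a$, there is exactly one canonical solution with $x_{\rm in}=a$ and $p_{\rm out}=Mx_{\rm out}$. It is optimal, and $p_{\rm in}=\mathcal F(M)a$.*

*(ii) Two vectors $w_{\rm in},w_{\rm out}$ are the end values of a canonical solution if and only if*
$$D(H)w_{\rm out}=D(-H)w_{\rm in}.\tag{2.7}$$

*(iii) The map $\mathcal F$ does not depend on the order of the pieces.*

## 3. Error estimates for feedback matrices and node controls

We measure the regularity of the terminal weight by the nondecreasing function
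$$\omega(\sigma)=\sup_{0<\tau\le\min(\sigma,h_0)}\big(\tau^\mu+\|M(J_\tau-I)\|\big).$$
It always satisfies $\omega\le c$.

**Theorem 3.1** (Error estimate on an arbitrary mesh). *Let the problem be parabolic, let the method be symplectic of order $r$, and let all steps be at most $h_0$. List the steps between $t_k$ and $t_f$ in any order as $\eta_1,\dots,\eta_{N-k}$, and put $\sigma_j=\eta_1+\dots+\eta_j$. Then*
$$\|M_k-P(t_k)\|\le c\sum_{j=1}^{N-k}\min\Big\{1,\frac{c\,\eta_j}{\sigma_j}\Big\}^{r+1}\omega(\sigma_j).\tag{3.1}$$

We call $M$ *compatible* if $\|M(J_\tau-I)\|\le K\tau^\mu$ for $0<\tau\le1/(2K)$. This holds if $M=0$, and more generally if $\|MA\|\le K/2$. For even $N$, consider the mesh
$$t_k=\frac{t_f}2\Big(\frac{2k}N\Big)^\gamma,\qquad t_{N-k}=t_f-t_k,\qquad0\le k\le N/2.\tag{3.2}$$

**Theorem 3.2** (Full order, uniformly in the stiffness). *Let the problem be parabolic with constants $(K,\mu)$ and let $M$ be compatible. Use a symplectic method of order $r$ on the mesh (3.2) with $\gamma>2r/\mu$. Then for $N\ge N_0$ and all $0\le k\le N$,*
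$$\|M_k-P(t_k)\|\le c_\gamma N^{-r},\qquad\|p_k-p^*(t_k)\|\le c_\gamma N^{-r}\|a\|,$$
*and hence $\|u_k-u^*(t_k)\|\le c_\gamma\|B\|N^{-r}\|a\|$. The constants $N_0$ and $c_\gamma$ depend only on $K,\mu,t_f,\gamma$ and the method.*

**Remark 3.3.** No smoothness of $a$ is assumed, and the stage order does not enter. The $s$-stage Gauss method attains order $2s$. By Example 2.4, the estimate for $M_k$ covers Dirichlet control, and the estimate for $u_k$ covers distributed and Neumann control.

The rest of this section proves the two theorems. We start with three lemmas.

**Lemma 3.4** (Stability). *Every trajectory of a chain satisfies*
$$\|x_{\rm out}\|^2+\int\|x\|_A^2\le c\Big(\|x_{\rm in}\|^2+\int\|u\|^2\Big).\tag{3.3}$$
*On a single piece of length $h$, the same bound holds for $h^{-1}\int\|x\|^2$. If $M,M'\ge0$ have norm at most $L$, then the optimal control satisfies $\int\|u\|^2\le c(1+L)\|x_{\rm in}\|^2$, and*
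$$\|\mathcal F(M)\|\le c(1+L),\qquad\|\mathcal F(M)-\mathcal F(M')\|\le c(1+L)\|M-M'\|.\tag{3.4}$$

*Proof.* By (2.2) and Young's inequality,
$$2x^T(Ax+Bu)+\|x\|_A^2\le c\|x\|^2+\|u\|^2 .$$
The product rule holds exactly for symplectic steps, by (A.1). So on either kind of piece,
$$\|x_{\rm out}\|^2-\|x_{\rm in}\|^2+\int\|x\|_A^2\le c\int\|x\|^2+\int\|u\|^2.\tag{3.5}$$
On exact pieces, Gronwall's inequality gives the required bounds.

On an RK step, write $\mathcal A=\mathcal A_0+\frac12\mathbf 1b^T$, where $\mathcal A_0=(\mathcal A-\mathcal A^*)/2$ is skew-adjoint. Its eigenvalues are $\mathrm i\alpha_j$ with $\alpha_j$ real and $|\alpha_j|\le\kappa$. In an orthonormal eigenbasis the stage equations become
$$\hat x_j=v_j\frac{x_{\rm in}+x_{\rm out}}2+\mathrm ih\alpha_j(A\hat x_j+B\hat u_j),\qquad\sum_j|v_j|^2=1.$$
When $\alpha_j\ne0$, apply (2.3) at $z=1/(\mathrm ih\alpha_j)$. Summing the squares over $j$ gives
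$$h^{-1}\int\|x\|^2\le c\Big(\|x_{\rm in}\|^2+\|x_{\rm out}\|^2+\int\|u\|^2\Big).$$
Insert this in (3.5). For small $h_0$, the discrete Gronwall inequality gives (3.3) and the bound for a single piece.

The choice $u=0$ bounds $\mathcal F(M)$, and therefore the optimal control. If $x_{\rm out}$ is the optimal end state for $M$ and the initial state $a$, then
$$a^T\big(\mathcal F(M')-\mathcal F(M)\big)a\le x_{\rm out}^T(M'-M)x_{\rm out}.\tag{3.6}$$
Using (3.3), and then exchanging $M$ and $M'$, we obtain (3.4). ∎

**Lemma 3.5** (A single step). *For $h\le h_0$, both $\|\mathcal F_h(M)-M\|$ and $\|\mathcal E_h(M)-M\|$ are at most $c\,\omega(h)$.*

*Proof.* On the piece in question, put $\bar x=h^{-1}\int x$, $\bar u=h^{-1}\int u$ and $v^2=\int\|u\|^2$. Let $a=x_{\rm in}$ and $d=x_{\rm out}-a=h(A\bar x+B\bar u)$. Then
$$Md=M(I-J_h)d+M(J_h-I)\bar x+hMJ_hB\bar u.$$
By (2.3), $\|hJ_hB\|\le ch^{(1+\mu)/2}$. Together with Lemma 3.4 this gives
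$$\|Md\|\le c\,\omega(h)(\|a\|+v)+ch^{\mu/2}v .$$
Twice the cost, minus $a^TMa$, equals
$$v^2+\int\|Cx\|^2+(x_{\rm out}+a)^TMd.\tag{3.7}$$

For $u=0$, Hölder's inequality and Lemma 3.4 give
$$\int\|Cx\|^2\le K^2\Big(\int\|x\|_A^2\Big)^{1-\mu}\Big(\int\|x\|^2\Big)^\mu\le ch^\mu\|a\|^2 .$$
So the minimum of (3.7) is at most $c\,\omega(h)\|a\|^2$. For the optimal control we have $v\le c\|a\|$, so (3.7) is at least
$$v^2-ch^{\mu/2}v\|a\|-c\,\omega(h)\|a\|^2\ge-c\,\omega(h)\|a\|^2. \qquad∎$$

The third lemma contains the main point. Once an exact interval is present in the chain, a symplectic step has its classical local order in operator norm.

**Lemma 3.6** (Local error). *For $0<h\le\sigma\le h_0$,*
$$\|\mathcal F_h(\mathcal E_\sigma(M))-\mathcal E_{\sigma+h}(M)\|\le c\,\vartheta\,\omega(\sigma),\qquad\vartheta=\Big(\frac{\kappa h}{\sigma\cos\theta}\Big)^{r+1}.$$

*Proof.* Let $D_1,D_2$ be the functions $D$ of the two chains. We write $\Delta$ for the difference between their corresponding quantities. By (B.1), the quotients $G_i(z)=D_i(-z)/D_i(z)$ are
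$$G_1(z)=e^{\sigma z}R(hz),\qquad G_2(z)=e^{(\sigma+h)z}.$$

*Step 1: scalar estimates.* Choose $\delta\le1/(2\kappa)$, depending only on $\kappa$, so that $|G_i-1|\le1/2$ for $|z|\le\delta/\sigma$. This is possible because $|R(hz)-1|\le2h|z|$ there. Decrease $h_0$ so that $\delta/h_0\ge\rho_0$, and put
$$\Omega_-=\Sigma\cup\{|z|\le\delta/\sigma\},\qquad\Omega=\Omega_-\cup(-\Omega_-).$$
By Lemma 2.5, the spectrum of $A$ lies inside $\Omega_-$, and the spectra of $H$ and $H_0$ lie inside $\Omega$.

On $\Sigma$ we have $|G_i(z)|\le e^{-\sigma|z|\cos\theta}$. Hence $|1+G_i|\ge1/c$ on $\Omega_-$, where $D_i$ also has no zeros. The even function $D_i(z)+D_i(-z)$ therefore has no zeros in $\Omega$. It follows that
$$\varphi_i(z)=\frac{D_i(z)}{D_i(z)+D_i(-z)}=\frac1{1+G_i(z)}$$
is holomorphic on $\Omega$. Since $\varphi_i(-z)=1-\varphi_i(z)$, it is bounded there by $c$.

By (2.6) and the formula $\int_0^\infty e^{-\lambda y}y^r\,dy=r!/\lambda^{r+1}$,
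$$\int_{\partial\Omega_-}|\Delta G|\,\frac{|dz|}{|z|}\le c\vartheta,\qquad\text{and hence}\qquad\int_{\partial\Omega}|\Delta\varphi|\,\frac{|dz|}{|z|}\le c\vartheta.\tag{3.8}$$

*Step 2: matrix estimates.* Put $E_i=G_i(A)$ and $Y_i=\varphi_i(H)-\varphi_i(H_0)$. We use Cauchy's formula on $\partial\Omega_-$ for $E_i$ and on $\partial\Omega$ for $Y_i$. The unbounded contours are allowed because $G_i$ decays exponentially in $\Sigma$, and because the difference of two matrix resolvents is $O(|z|^{-2})$ at infinity. From (2.3), (2.4) and (3.8),
$$\|E_i\|\le c,\qquad\|\Delta E\|\le c\vartheta,\qquad\|Y_i\|\le c\sigma^\mu,\qquad\|\Delta Y\|\le c\sigma^\mu\vartheta.\tag{3.9}$$

Since $\Delta G(0)=0$, we may replace $(z-A)^{-1}$ by $z^{-1}A(z-A)^{-1}$ in the integral for $\Delta E$. On $\partial\Omega_-$,
$$MA(z-A)^{-1}=M(J_\sigma-I)\big[I+(\sigma^{-1}-z)(z-A)^{-1}\big],$$
and the bracket is bounded by $c$. Thus
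$$\|M\,\Delta E\|\le c\,\vartheta\,\omega(\sigma).\tag{3.10}$$

*Step 3: boundary conditions.* Fix one of the chains and drop the index $i$. Let $w_{\rm in}=(a,p)$ and $w_{\rm out}=(\xi,M\xi)$ be the end values of the optimal solution, so that $p=\mathcal F(M)a$. Relation (2.7) says that
$$w_{\rm in}=\varphi(H)(w_{\rm in}+w_{\rm out}).$$
Also $\varphi(H_0)=\operatorname{diag}\big((I+E)^{-1},(I+E^T)^{-1}E^T\big)$. Define
$$e=(e',e'')=\operatorname{diag}(I+E,\,I+E^T)\,Y\,(w_{\rm in}+w_{\rm out}).\tag{3.11}$$
The two block rows of the relation become
$$\xi=Ea-e',\qquad p=E^TMEa-E^TMe'+e''.\tag{3.12}$$

By (3.12), $w_{\rm in}+w_{\rm out}$ is linear in $(a,e)$, with coefficients that are fixed polynomials in $E,E^T,M$. So (3.9) and (3.11) give $\|e\|\le c\sigma^\mu(\|a\|+\|e\|)$. For small $h_0$ it follows that $\|e\|\le c\sigma^\mu\|a\|$.

Subtracting (3.11) for the two chains gives
$$\|\Delta e\|\le c\sigma^\mu\big(\vartheta\|a\|+\|\Delta e\|\big),$$
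and so $\|\Delta e\|\le c\sigma^\mu\vartheta\|a\|$. Finally, $\|\Delta(E^TME)\|\le c\|M\Delta E\|$ because $M$ is symmetric. By (3.10) and (3.12), $\|\Delta p\|\le c\,\vartheta\,\omega(\sigma)\|a\|$. ∎

*Proof of Theorem 3.1.* Put $\sigma_0=0$. Let $\mathcal G_j$ be the map of a chain made of an exact interval of length $\sigma_j$ and the RK steps $\eta_{j+1},\dots,\eta_{N-k}$. By Proposition 2.7(iii), the order of the pieces does not matter. In particular $\mathcal G_0(M)=M_k$ and $\mathcal G_{N-k}(M)=P(t_k)$.

For any $0\le\sigma\le\sigma_{j-1}$, there is a chain with map $\mathcal F$ such that
$$\mathcal G_{j-1}=\mathcal F\circ\mathcal F_{\eta_j}\circ\mathcal E_\sigma,\qquad\mathcal G_j=\mathcal F\circ\mathcal E_{\sigma+\eta_j}.$$
By (3.4),
$$\|\mathcal G_{j-1}(M)-\mathcal G_j(M)\|\le c\,\|\mathcal F_{\eta_j}(\mathcal E_\sigma(M))-\mathcal E_{\sigma+\eta_j}(M)\|.$$
With $\sigma=0$, Lemma 3.5 bounds this by $c\,\omega(\sigma_j)$.

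If $\eta_j\le\sigma_j/2$, we may instead take $\sigma=\min(\sigma_{j-1},h_0)$. Then $\sigma\ge\eta_j$ and $\sigma\ge\sigma_j/c$, so Lemma 3.6 gives the bound $c(c\eta_j/\sigma_j)^{r+1}\omega(\sigma_j)$. Summing over $j$ proves (3.1). ∎

*Proof of Theorem 3.2.* List the steps of (3.2) starting from either end. Then
$$\eta_j/\sigma_j\le2\gamma/j,\qquad \sigma_j\le t_f(2j/N)^\gamma .$$
Whenever $\omega(\sigma)\le c\sigma^{\mu/2}$, the right side of (3.1) is therefore at most
$$c_\gamma N^{-\gamma\mu/2}\sum_{j=1}^Nj^{\gamma\mu/2-r-1}\le c_\gamma N^{-r}.\tag{3.13}$$
Listing the steps from $t_f$ proves the estimate for $M_k$.

For the costates, we first show that $P(t)$ inherits regularity from $M$. Let $x(\cdot)$ be the optimal trajectory with $x(t)=y$. The costate equation gives
$$P(t)y=e^{(t_f-t)A^T}Mx(t_f)+\int_t^{t_f}e^{(t'-t)A^T}C^TCx(t')\,dt'.$$
Multiply by $J_\tau^T-I$, which commutes with the exponentials. Compatibility, (2.5), the Cauchy–Schwarz inequality and Lemma 3.4 give
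$$\|P(t)(J_\tau-I)\|\le c\tau^{\mu/2}.\tag{3.14}$$

Now fix $k$. On $[0,t_k]$, add a constant state $\xi\in\mathbb R^n$ that does not enter the running cost. For $W\ge0$, let $\widehat W$ be the matrix of the form $(x+\xi)^TW(x+\xi)$. With terminal weight $\widehat W$, the costate of $\xi$ is constant and equals $W(x_{\rm out}+\xi)$. By Proposition 2.7(i), the second block of the augmented Riccati matrix at time $0$, applied to $(a,0)$, is $Wx_{\rm out}$. By the principle of optimality, this vector is $p_k$ for the discrete problem with $W=M_k$. It is $p^*(t_k)$ for the exact problem with $W=P(t_k)$.

The augmented problem is parabolic after an increase of $K$ that depends only on the allowed constants. By (3.4), replacing $M_k$ by $P(t_k)$ in the discrete problem changes the result by at most $c_\gamma N^{-r}\|a\|$. For the terminal weight $\widehat{P(t_k)}$, inequality (3.14) gives $\omega(\sigma)\le c\sigma^{\mu/2}$. Apply Theorem 3.1 on $[0,t_k]$, this time listing the steps from $t=0$. The bound (3.13) finishes the proof. ∎

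## 4. Order barriers

In this section the RK method has positive weights but need not be symplectic. We show that symplecticity, grading and time invariance are each needed.

**Theorem 4.1** (Order one barrier). *For each method and each $t_f$ there are $\beta_0\in(0,1]$ and $c_0>0$ with the following property. Fix any mesh and any $\beta\in[0,\beta_0]$, and consider the problems with*
$$n=2,\qquad A\ \text{negative diagonal},\qquad B=\beta I,\qquad C=[1\ \ 1],\qquad M=0 .$$
*All of them are parabolic with constants $(3,1)$.*

*(i) For one of these problems, $\|M_{N-1}-P(t_{N-1})\|\ge c_0h_{N-1}$.*

*(ii) If*
$$X(z)^TSX(w)\not\equiv0,\tag{4.1}$$
*then for one of these problems, $\max_k\|M_k-P(t_k)\|\ge c_0t_f/N$.*

**Remark 4.2.** By (A.2), condition (4.1) holds whenever $R(z)R(-z)\not\equiv1$. This includes all explicit and all L-stable methods.

If $\mathbf 1,\mathcal A\mathbf 1,\dots,\mathcal A^{s-1}\mathbf 1$ span $\mathbb R^s$, as they do for every collocation method, then (4.1) means exactly that $S\ne0$. Symplectic methods have $r\ge2$. Among these methods, therefore, uniform order greater than one is attainable if and only if the method is symplectic.

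Part (i) shows that an equidistant mesh gives uniform order at most one for every method. Both parts concern the feedback law at all nodes. They do not exclude higher accuracy along one optimal trajectory.

*Proof of Theorem 4.1.* Choose $\delta>0$ with $2\delta\|\mathcal A\|_b<1$. Take the last step in case (i), and a longest step in case (ii). Call it $[t_k,t_{k+1}]$, let $h$ be its length, and put $\varrho=(t_f-t_{k+1})/h$. Let
$$A=h^{-1}\operatorname{diag}(z,w),\qquad z,w\in[-2\delta,-\delta].$$
Measure time in units of $h$ and divide all Riccati matrices by $h$. The rescaled input matrix is $h\beta I$.

First let $\beta=0$. The step maps the off-diagonal entry $y$ to
$$R(z)R(w)\,y+\sum_ib_iX_i(z)X_i(w).$$
The exact entry at distance $\varrho$ from the final time is $(e^{(z+w)\varrho}-1)/(z+w)$. By (A.2), the defect of the exact solution in this step is $\Psi_\varrho/(z+w)$, where
$$\Psi_\varrho(z,w)=\big(e^{z+w}-R(z)R(w)\big)e^{(z+w)\varrho}-zw\,X(z)^TSX(w).$$

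For finite $\varrho$, this function does not vanish identically. Indeed, after analytic continuation, the term $e^{2z(1+\varrho)}$ dominates as $z=w\to+\infty$. Under (4.1), its limit on the square $[-2\delta,-\delta]^2$ as $\varrho\to\infty$ does not vanish identically either. The maximum of $|\Psi_\varrho|$ over the square is continuous in $\varrho\in[0,\infty]$. So in both cases we can choose $z,w$ for which the defect is bounded below by a constant depending only on the method.

Now let $\beta>0$, and write $P_\beta$ for the rescaled exact solution. We have $0\le P_\beta\le P_0$, and $P_0$ is uniformly bounded. The difference $P_0-P_\beta$ solves a uniformly stable Lyapunov equation with source $(h\beta)^2P_\beta^2$. Hence $P_\beta-P_0=O(h^2\beta^2)$ uniformly in $\varrho$.

On bounded sets of nonnegative matrices, the rescaled one-step map is uniformly Lipschitz, and it converges uniformly as $h\beta\to0$. So half of the lower bound for the defect remains when $\beta_0t_f$ is small. The rescaled errors at $t_k$ and $t_{k+1}$ then cannot both be smaller than a fixed constant $c_0$. In case (i) the error at $t_{k+1}$ is zero, and in case (ii) we have $h\ge t_f/N$. ∎

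The subproblems of the iterative LQR method in [19] have time-dependent data. The next result shows that Theorem 3.2 cannot extend to general time-dependent problems. A weight $Q(t)$ in place of $C^TC$ is evaluated at the times $t_k+c_ih_k$.

**Proposition 4.3.** *For each method and each $t_f$ there is $c_0>0$ such that, on every mesh,*
$$\max_k\|M_k-P(t_k)\|\ge c_0N^{-2}$$
*for some problem with $n\le2$, $A$ negative diagonal, $B=0$, $M=0$, and an affine weight $Q(t)\ge0$ whose coefficients have norm at most $2$.*

*Proof.* By Theorem 4.1 we may assume that (4.1) fails. Then (A.2) gives $R(z)R(-z)=1$, so $R(\infty)^2=1$. It also gives
$$\sum_ib_iX_i(z)^2=\frac{R(z)^2-1}{2z}=O(z^{-2})$$
for large real $z$. Since the weights are positive, $\sum_ib_ic_iX_i(z)^2=O(z^{-2})$ as well.

Take a longest step, with $k,h,\varrho$ as above. Let $n=1$, $A=z/h$ and $Q(t)=t-t_k$. In the variable $y=(t-t_k)/h$, the exact solution is
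$$P/h^2=\pi(y)-e^{2z(1+\varrho-y)}\pi(1+\varrho),\qquad \pi(y)=\frac1{4z^2}-\frac y{2z}.$$
Its defect in the step is
$$\Big[\pi(0)-R^2\pi(1)-\sum_ib_ic_iX_i^2\Big]-(e^{2z}-R^2)e^{2z\varrho}\pi(1+\varrho).$$
The bracket is a rational function equal to $1/(2z)+O(z^{-2})$, so it is not identically zero.

The growth and compactness arguments above now give a point $z\in[-2\delta,-\delta]$ at which the error is at least a constant times $h^2$. The error is linear in $Q$. So the same bound, with another constant, holds for $Q=1$ or for $Q=t$. ∎

## 5. DLQR method based on Gauss discretization for arbitrary terminal weights

The common choice $M=I$ is not compatible uniformly in the stiffness. In this section we assume only that the problem is parabolic.

### 5.1. Algorithm: DLQR method on a geometric mesh

Given a small $\varepsilon>0$, put $L=\log(1/\varepsilon)$. The method has three steps.

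1. **Smoothing of the terminal weight.** Put $\tau=\varepsilon^{2/\mu}$ and $M_N=J_\tau^TMJ_\tau$.

2. **Construction of the mesh.** Define $q$ by $q^{N-1}=\varepsilon^{3/\mu}$. Put $t_k=t_f(1-q^k)$ for $0\le k<N$, and $t_N=t_f$.

3. **Calculation of the feedback law.** Compute $M_k=\mathcal F_{h_k}(M_{k+1})$ with the $s$-stage Gauss method, and use the law $u_k=-B^TM_kx_k$.

Step 3 can be done in factored form. Let $M_{k+1}=Z^TZ$ and $U=(\sqrt{h_kb_i}\,u_{ki})_i$. Stack $Zx_{k+1}$ and the vectors $\sqrt{h_kb_i}\,Cx_{ki}$, and write the result as $T_1x_k+T_2U$. Minimizing $\|T_1x_k+T_2U\|^2+\|U\|^2$ gives
$$M_k=T_1^T(I+T_2T_2^T)^{-1}T_1.$$
No nonlinear equation is solved, and each stage increases the rank by at most the number of rows of $C$.

### 5.2. Convergence analysis

**Theorem 5.1.** *Let the problem be parabolic with constants $(K,\mu)$. There are $c$ and $\varepsilon_0$, depending only on $K,\mu,t_f$, such that for $\varepsilon\le\varepsilon_0$, $N\ge cL$ and every $s\ge1$, the algorithm satisfies*
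$$\|M_k-P(t_k)\|\le c\Big(\varepsilon+N\Big(\frac{cL}N\Big)^{2s+1}\Big)\qquad\text{whenever }t_f-t_k\ge\varepsilon.\tag{5.1}$$
*In particular, the following hold at these nodes.*

*(i) For fixed $s$ and $\varepsilon=N^{-2s}$, the error is $O\big(N^{-2s}(\log N)^{2s+1}\big)$.*

*(ii) For $s=\lceil L\rceil$ and $N=\lceil3cL\rceil$, the error is $O(\varepsilon)$, and the total number of stages is $O(\log^2(1/\varepsilon))$.*

*Proof.* Since $\|M_N\|\le4K$, Theorem 3.1 applies to the terminal weight $M_N$. By Lemma 2.6 its constants do not depend on $s$. For $\tau'\le h_0$,
$$M_N(J_{\tau'}-I)=\frac{\tau'}\tau J_\tau^TM(J_\tau-I)J_{\tau'} .$$
So $\omega(\sigma)\le c\min\{1,\sigma^\mu+\sigma/\tau\}$ for this weight.

List the steps from $t_f$. The first has length $\sigma_1=t_f\varepsilon^{3/\mu}$, so $\omega(\sigma_1)\le c\varepsilon$. The others satisfy $\eta_j/\sigma_j=1-q\le3L/(\mu(N-1))$. With $\sigma=t_f-t_k$, estimate (3.1) therefore bounds $\|M_k-\mathcal E_\sigma(M_N)\|$ by the right side of (5.1).

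It remains to compare $\mathcal E_\sigma(M_N)$ with $\mathcal E_\sigma(M)$. Let $\xi$ be the optimal end state for either weight, starting from a unit vector. Lemma 3.4, variation of constants and (2.5) give
$$\|\xi\|\le c,\qquad\|(J_\tau-I)\xi\|\le c\big(\tau/\sigma+\tau^{\mu/2}\big)\le c\varepsilon .$$
We also have $\xi^T(M_N-M)\xi=(J_\tau\xi-\xi)^TM(J_\tau\xi+\xi)$. Using (3.6) in both directions, we get $\|\mathcal E_\sigma(M_N)-\mathcal E_\sigma(M)\|\le c\varepsilon$. This proves (5.1), and (i) and (ii) follow by substitution. ∎

### 5.3. Example: optimality of the stage count

Upper bounds of the form $e^{-c\sqrt n}$ for the $n$-th singular value of Riccati solutions are known [18]. The following example gives the opposite inequality. It uses geometric nodes of the kind introduced by Newman [13].

**Theorem 5.2.** *For each $t_f$ and all large $n$, there is a problem, parabolic with constants $(1,1)$ and with $M=0$, on which every DLQR computation with fewer than $n$ stages in total has*
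$$\|M_0-P(0)\|\ge e^{-12\sqrt n}.$$
*This holds for any mesh and any choice of RK methods with positive weights.*

*Proof.* Take
$$B=0,\qquad C=n^{-1/2}[1\ \cdots\ 1],\qquad A=-\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_j=\frac n{t_f}e^{j/\sqrt n}.$$
Each stage adds a matrix of rank at most one, so $M_0$ is singular. The error is therefore at least the smallest eigenvalue of $P(0)$.

Let $W$ be the Cauchy matrix with entries $1/(\lambda_i+\lambda_j)$. Then $\|nP(0)-W\|\le t_fe^{-2n}$. By Cauchy's determinant formula and $\int_0^\infty\log\coth y\,dy=\pi^2/8$,
$$(W^{-1})_{jj}=2\lambda_j\prod_{i\ne j}\coth^2\frac{i-j}{2\sqrt n}\le2\lambda_je^{\pi^2\sqrt n}.$$
Hence
$$\lambda_{\min}(W)\ge\frac1{\operatorname{tr}W^{-1}}\ge\frac{t_f}{2n^2}e^{-11\sqrt n},$$
and the claim follows for large $n$. ∎

## 6. Conclusion

For time-invariant parabolic problems with a compatible terminal weight, symplectic DLQR methods with positive weights keep their full order on graded meshes, uniformly in the dimension and the stiffness. This holds for the Riccati matrices at every node, and for the node controls when the input matrix is bounded. The Riccati matrices of methods satisfying (4.1) are limited to uniform order one.

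For general bounded terminal weights, $\Theta(\log^2(1/\varepsilon))$ stages are necessary in the worst case and sufficient for accuracy $\varepsilon$ outside a terminal layer of width $\varepsilon$. With time-dependent state weights, uniform order above two at all nodes is impossible for any fixed RK method with positive weights.

## Appendix A. Proofs of Lemmas 2.5 and 2.6

*Proof of Lemma 2.5.* By (2.2),
$$\bar x^T(z-A)x=(z-K)\|x\|^2+\zeta,\qquad \operatorname{Re}\zeta=\|x\|_A^2,\qquad |\arg\zeta|\le\arctan K<\theta .$$
For $z\notin\operatorname{int}\Sigma$, the angle between $z$ and $\zeta$ stays away from $\pi$. So for large $|z|$,
$$\ell^2:=|z|\|x\|^2+\|x\|_A^2\le c\,|\bar x^T(z-A)x|.$$
We also have $\|x\|\le|z|^{-1/2}\ell$ and $\|B^Tx\|+\|Cx\|\le K|z|^{-\mu/2}\ell$. Thus the equation $(z-A)x=f+Bu$ implies
$$\ell\le c\big(|z|^{-1/2}\|f\|+|z|^{-\mu/2}\|u\|\big).$$
This proves (2.3), together with
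$$\|C(z-A)^{-1}\|\le c|z|^{-(1+\mu)/2},\qquad\|C(z-A)^{-1}B\|\le c|z|^{-\mu}.$$

Write $H=H_0-UV$ and $T=(z-H_0)^{-1}$, where
$$U=\begin{bmatrix}B&0\\0&C^T\end{bmatrix},\qquad V=\begin{bmatrix}0&B^T\\C&0\end{bmatrix}.$$
The bounds at $z$, and their transposes at $-z$, give $\|TU\|+\|VT\|\le c|z|^{-(1+\mu)/2}$. They also give $\|VTU\|\le1/2$ if $\rho_0$ is large. Now (2.4) follows from
$$(z-H)^{-1}=T-TU(I+VTU)^{-1}VT .$$

Cauchy's formula on the boundary of $\Sigma\cup\{|z|\le\max(\rho_0,1/t)\}$ gives
$$\|e^{tA}\|\le c,\qquad \|Ae^{tA}\|\le c/t,\qquad \|e^{tA}B\|\le ct^{(\mu-1)/2}.$$
Since $J_\tau-I=\tau J_\tau A$, we get $\|(J_\tau-I)e^{tA}\|\le c\min(1,\tau/t)$. Splitting $e^{tA}$ into two equal factors gives
$$\|(J_\tau-I)e^{tA}B\|\le c\min(1,\tau/t)\,t^{(\mu-1)/2}.$$
Squaring and integrating proves (2.5). Conditions (2.2) are unchanged when $(A,B,C)$ is replaced by $(A^T,C^T,B^T)$, which gives the last claim. ∎

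*Proof of Lemma 2.6.* Let $y,\tilde y$ be two RK trajectories with stage values $y_i,\tilde y_i$ and stage slopes $f_i,\tilde f_i$. Expanding the product over one step gives the standard identity [7]
$$y_{\rm out}^T\tilde y_{\rm out}-y_{\rm in}^T\tilde y_{\rm in}=h\sum_ib_i\big(f_i^T\tilde y_i+y_i^T\tilde f_i\big)-h^2\sum_{i,j}S_{ij}f_i^T\tilde f_j.\tag{A.1}$$
In particular, every RK method satisfies
$$R(z)R(w)-1=(z+w)\sum_ib_iX_i(z)X_i(w)-zw\,X(z)^TSX(w).\tag{A.2}$$

Let $S=0$. Then $\mathcal A+\mathcal A^*\ge0$, so $\|(I-z\mathcal A)^{-1}\|_b\le1/\cos\theta$ on $\Sigma$. Taking $w=\bar z$ in (A.2) gives $|R|\le1$ there. So $R(z)-e^z$ is bounded on $\Sigma$ and is $O(z^{r+1})$ at zero. This gives (2.6) for a fixed method.

For a Gauss method, identify $\mathbb C^s$ with the polynomials of degree less than $s$ in $L^2(0,1)$. Then $\mathcal A$ is integration from $0$ followed by orthogonal projection, so $\|\mathcal A\|_b\le1$. Moreover,
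$$(\mathcal A^s\mathbf 1)_i=c_i^s/s!,\qquad ((\mathcal A^*)^s\mathbf 1)_i=(1-c_i)^s/s!,$$
and
$$R(z)-\sum_{j=0}^{2s}\frac{z^j}{j!}=z^{2s+1}\big\langle(I-z\mathcal A)^{-1}\mathcal A^s\mathbf 1,\ (\mathcal A^*)^s\mathbf 1\big\rangle_b .$$
On $\Sigma\cup\{|z|\le1/2\}$, the right side is at most $\max(2,1/\cos\theta)|z|^{2s+1}/(s!)^2$ in modulus. The Taylor remainder of $e^z$ is at most $2|z|^{2s+1}/(2s+1)!$ there. Since $(2s)!\le4^s(s!)^2$, inequality (2.6) holds with $\kappa$ independent of $s$. ∎

## Appendix B. Proof of Proposition 2.7

The eigenvalues $\alpha$ of $\mathcal A$ satisfy $\operatorname{Re}\alpha\ge0$ and $|\alpha|\le\kappa$. So each zero $1/(h_j\alpha)$ of $D$ lies in the closed right half-plane and has modulus at least $\rho_0$. By Lemma 2.5, such a point is not an eigenvalue of $A$. Hence $I-h\mathcal A\otimes A$ and $I-h\mathcal A^*\otimes A^T$ are invertible. These are the matrices of the forward state equations and of the backward costate equations.

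(i) Let $(x,p)$ be a canonical solution with control $u=-B^Tp$, and let $(y,v)$ be any trajectory of the chain. The product rule and (A.1) give
$$p_{\rm in}^Ty_{\rm in}=p_{\rm out}^Ty_{\rm out}+\int\big((Cx)^TCy+u^Tv\big).$$
Impose $x_{\rm in}=a$ and $p_{\rm out}=Mx_{\rm out}+g$. This gives a square linear system for the node and stage values.

If $a=g=0$, the choice $(y,v)=(x,u)$ shows that $u=0$. Then $x=0$, and then $p=0$. So the system is uniquely solvable for all $a$ and $g$.

For $g=0$, the right side of the identity is the bilinear form of the cost. Taking $y_{\rm in}=0$ shows that $(x,u)$ is optimal. Taking $(y,v)$ optimal shows that $p_{\rm in}=\mathcal F(M)a$.

(ii) Put $d(z)=\det(I-z\mathcal A)$. Symplecticity gives
$$d(z)R(z)=\det(I-z\mathcal A+z\mathbf 1b^T)=\det(I+z\mathcal A^*)=d(-z).\tag{B.1}$$
Multiply the stage equations for (2.1) by the adjugate of $I-z\mathcal A$, evaluated at $z=hH$. Substituting into the update gives
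$$d(hH)w_{\rm out}=d(-hH)w_{\rm in}$$
for one step. An exact piece satisfies (2.7) as well. Functions of $H$ commute, so (2.7) holds for the whole chain.

By the proof of (i) with $M=0$, the end values of canonical solutions form a space of dimension $2n$, parametrized by $(a,g)$. It remains to show that the matrix $[D(H)\ \ {-D(-H)}]$ has rank $2n$.

Otherwise, the common left kernel of its two blocks would contain a left eigenvector of $H$. The eigenvalue would be a common zero of $D(z)$ and $D(-z)$. It would therefore be purely imaginary with modulus at least $\rho_0$, which Lemma 2.5 excludes.

(iii) By (i) and (ii), the function $D$ determines $\mathcal F$, and $D$ does not depend on the order of the pieces. ∎
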